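# MINIMAX ESTIMATION OF A MEAN VECTOR WHEN THE COORDINATES DO NOT COMMUTE

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean vector of several observables is to be estimated under squared error loss from $n$ independent copies of a finite-dimensional quantum system, all joint measurements being allowed. For commuting observables the problem was solved by Dykstra. For arbitrary observables we find, for every $n$, the best universal bound on the minimax risk in terms of the largest total variance, and the worst-case value of Bühlmann's credibility game. When the observables generate a minuscule representation of a simple group of type A, D or E, a linear shrinkage rule is shown to be exactly minimax for every $n$, among all rules and over all states. This solves the minimax problem for the one-particle density matrix of a fixed number of fermions, and for the covariance matrix of three or more fermionic modes of known parity.

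## Keywords and phrases

Minimax decision rule; credibility; squared error loss; noncommuting observables; least favourable prior; coherent states.

## 1. INTRODUCTION

BÜHLMANN (1976) treated the estimation of a mean as a game in which nature acts through the collective mean $m$, the variance $w$ between risks, and the expected variance $v$ within a risk. Given these numbers and $n$ observations, the best linear rule puts weight
$$Z=\frac{nw}{nw+v}$$
on the sample mean and has risk $w(1-Z)$. DYKSTRA (1990) asked whether anything is gained by leaving the linear class. He showed that nothing is, when nature may choose any distribution on a compact set. If $c_0$ is the largest total variance of such a distribution, the minimax risk is
$$c_0/(1+\sqrt n)^2, \tag{1.1}$$
and it is attained by shrinking $\bar X$ towards a fixed point. The scalar case is due to HODGES and LEHMANN (1950).

These results assume that all coordinates of an observation can be read at once. In quantum statistics this assumption fails. The coordinates are Hermitian matrices, and unless they commute there is no sample mean vector to shrink. The statistician must choose a measurement as well as an estimator, and it may pay to measure the $n$ units jointly.

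Several partial answers are known. HAYASHI (1998) solved the problem for a state known to be pure. NG and ENGLERT (2012) adapted the classical minimax estimator to a fixed measurement. O'DONNELL and WRIGHT (2016) bounded the risk of the measurement of KEYL (2006) for a $d\times d$ density matrix by $(4d-3)/n$. For fermionic systems, CHEN et al. (2026) and RUBIN (2026) obtained sample sizes of the optimal order. Finally, noncommutativity can at most double a Bayes risk (ALBARELLI et al., 2025, building on MISHRA et al., 2024; see also JERONIMO et al., 2026, and GREWAL et al., 2026). Together with the minimax theorem, this last fact bounds the minimax risk by twice (1.1).

In this paper we obtain exact values at every sample size, for finite-dimensional systems. First, the worst case of Bühlmann's game over all systems and observables has the value $w(1-Z^2)$ in place of $w(1-Z)$. Second, the best universal replacement for (1.1) is $q_nc_0$, where
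$$q_n=\max_{\alpha>0}\ \frac1{1+\alpha}\left[1-\Big(\frac n{n+\alpha}\Big)^2\right].$$
These two values are extremal over systems, and a particular system may be easier. Our main result gives the exact solution for each member of several infinite families. If the observables generate a minuscule representation of a simple group of type A, D or E, with highest weight $\nu$ and Coxeter number $h$, then for every $n$ the minimax risk is
$$\|\nu\|^2\left[1-\Big(\frac n{n+h}\Big)^2\right].$$
It is attained by a credibility formula with factor $n/(n+h)$. The uniform distribution on the coherent states plays the part of Dykstra's Dirichlet process. Nothing is assumed about the unknown state, which may be mixed and may have exponentially many more parameters than the mean vector.

## 2. RESULTS

Let $\mathscr H$ be a finite-dimensional complex Hilbert space. A *state* is a positive semidefinite operator $\theta$ of trace one. Fix Hermitian operators $A_1,\dots,A_k$, and put
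$$\mu_j(\theta)=\operatorname{tr}\theta A_j,\qquad \sigma^2(\theta)=\sum_j\big[\operatorname{tr}\theta A_j^2-\mu_j(\theta)^2\big].$$
Let $\mathscr X$ be a compact set of states and $\mathscr S$ its convex hull. If $n$ units are drawn independently from a distribution on $\mathscr X$, their joint state is $\theta^{\otimes n}$, where $\theta\in\mathscr S$ is the barycentre of that distribution.

A *rule* is a measure $M$ on $R^k$ whose values are positive semidefinite operators on $\mathscr H^{\otimes n}$, with total mass $I$. Every measurement, joint or sequential, followed by any randomized estimator, is of this form (HOLEVO, 1982). The risk and the minimax risk are
$$R(\theta,M)=\int\|t-\mu(\theta)\|^2\operatorname{tr}\theta^{\otimes n}M(dt),\qquad R_n=\inf_M\sup_{\theta\in\mathscr S}R(\theta,M).$$
We write $c_0=\max_{\mathscr S}\sigma^2$, and $r_0$ for the radius of the smallest ball containing $\mu(\mathscr S)$. We assume $r_0>0$.

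If $\Theta$ has the prior $U$ on $\mathscr S$, put $m=\mathbb E\mu(\Theta)$, $w=\mathbb E\|\mu(\Theta)-m\|^2$ and $v=\mathbb E\sigma^2(\Theta)$. Then
$$v+w=\sigma^2(\mathbb E\Theta)\le c_0,\qquad w\le r_0^2. \tag{2.1}$$
Define $\Phi(v,w)=w(1-Z^2)$, with $\Phi(v,0)=0$. This function is nondecreasing in $v$. It is also nondecreasing in $w$, since it equals $(v/n)\,x(2x+1)/(x+1)^2$ with $x=nw/v$.

The first lemma uses the "pretty good measurement" of HAUSLADEN and WOOTTERS (1994), as does the factor-two theorem quoted above. The square in $\Phi$ is analogous to the square in the bound of BARNUM and KNILL (2002).

**Lemma 2.1.** For every prior there is a rule with values in $\mu(\mathscr S)$ whose Bayes risk is at most $\Phi(v,w)$.

**Proof.** If $w=0$, report $m$. Otherwise subtract constants from the $A_j$ so that $m=0$. Put $\tau=\mathbb E\,\Theta^{\otimes n}$ and $B_j=\mathbb E\,\mu_j(\Theta)\Theta^{\otimes n}$. Almost surely $\Theta^{\otimes n}$ is supported on the range of $\tau$, and negative powers of $\tau$ are taken on that range. Use the measurement
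$$\tau^{-1/2}\,\theta'^{\otimes n}\,\tau^{-1/2}\,U(d\theta'),$$
completed arbitrarily on the kernel of $\tau$. Its outcome $\Theta'$ has marginal distribution $U$, and
$$\mathbb E\langle\mu(\Theta),\mu(\Theta')\rangle=\sum_j\|\tau^{-1/4}B_j\tau^{-1/4}\|_2^2,$$
where $\|\cdot\|_2$ is the Hilbert–Schmidt norm.

Let $\bar A_j$ be the average of $A_j$ over the $n$ factors. Then $\sum_j\operatorname{tr}B_j\bar A_j=w$, and
$$\sum_j\|\tau^{1/4}\bar A_j\tau^{1/4}\|_2^2=\sum_j\operatorname{tr}(\tau^{1/2}\bar A_j)^2\le\sum_j\operatorname{tr}\tau\bar A_j^2=w+\frac vn .$$
The Cauchy–Schwarz inequality now gives $\mathbb E\langle\mu(\Theta),\mu(\Theta')\rangle\ge w^2/(w+v/n)=Zw$. The estimate $Z\mu(\Theta')+(1-Z)m$ therefore has Bayes risk at most $Z^2w-2Z^2w+w$. □

**Lemma 2.2.** Let $\mathscr U$ be a convex set of priors, each having $\Phi(v,w)\le b$. Then there is a single rule whose Bayes risk is at most $b$ for every $U\in\mathscr U$.

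**Proof.** The rules supported on the compact set $\mu(\mathscr S)$ form a convex set, compact in the weak topology. The Bayes risk is affine in $U$, and affine and continuous in $M$. Under these conditions $\min_M\sup_U=\sup_U\min_M$ (FAN, 1953). Now apply Lemma 2.1. □

Our least favourable priors come from group representations. Let $G$ be a compact, simply connected, simple Lie group of type A, D or E, and let $\mathfrak g$ be $i$ times its Lie algebra. In a unitary representation $\pi$, each $t\in\mathfrak g$ acts as a Hermitian operator $J(t)$, and $\pi(g)J(t)\pi(g)^*=J(gt)$, where $gt$ denotes the adjoint action. The basic example is $G=SU(d)$, with $\mathfrak g$ the traceless Hermitian matrices and $\langle s,t\rangle=\operatorname{tr}st$.

Fix a Cartan subspace $\mathfrak t\subset\mathfrak g$ and a system of positive roots $a>0$. Scale the invariant inner product so that roots have squared length 2, and regard weights as elements of $\mathfrak t$. Let $t_1,\dots,t_k$ be an orthonormal basis of $\mathfrak g$. We write $\rho$ for half the sum of the positive roots, $\operatorname{ht}a=\langle a,\rho\rangle$ for the height of a root, and $h\ge2$ for the Coxeter number. The notation $\beta\le\gamma$ means that $\gamma-\beta$ is a nonnegative combination of simple roots. The irreducible representation with highest weight $\lambda$ is $V_\lambda$, and $d_\lambda$ is its dimension. The following facts are standard (BOURBAKI, 2002, 2005).

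(F1) For roots $a\ne\pm b$ we have $\langle a,b\rangle\in\{0,\pm1\}$, and the value is 1 exactly when $a-b$ is a root. Also $\sum_{a>0}\langle x,a\rangle a=hx$ for $x\in\mathfrak t$.

(F2) There are root vectors $E_a$ and $F_a=E_a^*$ with $[E_a,F_a]=J(a)$. On a tensor product of two representations, the operator $\Omega=\sum_jJ(t_j)\otimes J(t_j)$ commutes with $G$ and equals $\Omega_0+\sum_{a>0}(E_a\otimes F_a+F_a\otimes E_a)$. Here $\Omega_0$ is the same sum as $\Omega$, taken over an orthonormal basis of $\mathfrak t$.

(F3) The operator $\sum_jJ(t_j)^2$ acts on $V_\lambda$ as the scalar $C(\lambda)=\langle\lambda,\lambda+2\rho\rangle$. On a vector of weight $\beta$ it acts as $\langle\beta,\beta+2\rho\rangle+2\sum_{a>0}F_aE_a$.

For a dominant weight $\nu\neq0$, *model $\nu$* is the following problem. Take $\mathscr H=V_\nu$, write $A(t)$ for $J(t)$ on $\mathscr H$, and let $A_j=A(t_j)$. Thus $\mu(\theta)\in\mathfrak g$ is defined by $\langle\mu(\theta),t\rangle=\operatorname{tr}\theta A(t)$. If $e$ is a unit highest weight vector, the *coherent states* are $\theta_g=\pi(g)ee^*\pi(g)^*$, and $\mu(\theta_g)=g\nu$. The set $\mathscr X$ may be any compact set of states containing them, for instance the set of all states.

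Every $t$ is conjugate to an element of $\mathfrak t$, and every weight of $V_\nu$ has length at most $\|\nu\|$. Hence $A(t)\le\|\nu\|\|t\|I$ and $\|\mu(\theta)\|\le\|\nu\|$. Equality forces $\mu(\theta)=g\nu$ for some $g$, and then $\theta=\theta_g$, because the top eigenvalue of $A(\nu)$ is simple. By (F3), $\sigma^2(\theta)=C(\nu)-\|\mu(\theta)\|^2$.

Put $\alpha=\langle\nu,2\rho\rangle/\|\nu\|^2$. The *coherent prior* is the law of $\theta_g$ under Haar probability measure. It has $m=0$, and
$$w=r_0^2=\|\nu\|^2,\qquad v=\alpha\|\nu\|^2,\qquad c_0=(1+\alpha)\|\nu\|^2. \tag{2.2}$$

The next identity belongs to the theory of coherent-state symbols (see SIMON, 1980). PELECANOS et al. (2025) use its unitary case to construct unbiased estimators. We write $\mathscr T(Y)=\int\pi(g)Y\pi(g)^*dg$.

**Lemma 2.3.** Let $P$ be the projection on the highest weight line of $V_\lambda$. For all $t\in\mathfrak g$,
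$$d_\lambda\int\langle g(\lambda+2\rho),t\rangle\,\pi(g)P\pi(g)^*\,dg=J(t).$$

**Proof.** Work on $V_\lambda\otimes\mathscr H$. Schur's lemma gives $d_\lambda\mathscr T(P\otimes I)=I$, so that $\Omega=d_\lambda\mathscr T((P\otimes I)\Omega)$. Since $E_aP=0=PF_a$, (F2) gives
$$(P\otimes I)\Omega=P\otimes A(\lambda)+\sum_{a>0}PE_a\otimes F_a .$$
The average $\mathscr T$ annihilates the commutator
$$[E_a\otimes I+I\otimes E_a,\ P\otimes F_a]=-PE_a\otimes F_a+P\otimes A(a).$$
Hence $\Omega=d_\lambda\mathscr T(P\otimes A(\lambda+2\rho))$. Now compare the coefficients of the linearly independent operators $A_j$. □

The following lower bound extends the classical argument for pure states (HOLEVO, 1982; HAYASHI, 1998).

**Lemma 2.4.** Suppose that $\nu$ is a multiple of a fundamental weight. In model $\nu$, every rule has Bayes risk at least $\|\nu\|^2[1-n^2/(n+\alpha)^2]$ under the coherent prior.

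**Proof.** The vector $e^{\otimes n}$ generates a copy of $V_{n\nu}$. Let $Q$ be the projection on this copy, and apply Lemma 2.3 to it, noting that $\pi(g)P\pi(g)^*=\theta_g^{\otimes n}$.

The elements of the Weyl group which fix $\nu$ also fix $P$. By invariance of Haar measure we may average $2\rho$ over them. Their common fixed space in $\mathfrak t$ is the line through $\nu$, so the average is $\alpha\nu$. Therefore
$$d_{n\nu}\int\|t-g\nu\|^2\,\theta_g^{\otimes n}\,dg=\Big(\|t\|^2+\|\nu\|^2-\frac{2J(t)}{n+\alpha}\Big)Q\ \ge\ \|\nu\|^2\Big[1-\frac{n^2}{(n+\alpha)^2}\Big]Q,$$
since $J(t)\le n\|\nu\|\|t\|I$. Take the trace against $M(dt)$ and integrate, using $\operatorname{tr}Q=d_{n\nu}$. □

For $G=SU(d)$ and $\mathscr H=\operatorname{Sym}^N\mathbb C^d$ we have $\|\nu\|^2=N^2(d-1)/d$ and $\alpha=d/N$. So $\alpha$ can be any positive rational number, and rescaling the observables makes $w$ arbitrary. By (2.2), the lower bound of Lemma 2.4 is exactly $\Phi(v,w)$. Combining this with Lemma 2.2 and the monotonicity and continuity of $\Phi$, we obtain the solution of Bühlmann's game.

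**Theorem 2.1.** Let $v,w>0$ and $m\in R^k$. For any observables on a finite-dimensional system, there is a rule whose Bayes risk is at most $w(1-Z^2)$ under every prior satisfying
$$\mathbb E\sigma^2(\Theta)\le v,\qquad \mathbb E\|\mu(\Theta)-m\|^2\le w.$$
For each $n$, $v$ and $w$, no smaller bound holds for all systems. If $v/w$ is rational, there is a system for which $w(1-Z^2)$ is the value of the game.

We now let nature choose freely. Put
$$f_n(\alpha)=\frac1{1+\alpha}\Big[1-\frac{n^2}{(n+\alpha)^2}\Big]=\frac{\alpha}{(1+\alpha)(n+\alpha)}\cdot\frac{2n+\alpha}{n+\alpha}. \tag{2.3}$$
The derivative of $f_n$ has the sign of $2n^2-3n\alpha^2-\alpha^3$. So $f_n$ increases up to the positive root $\alpha_n$ of this cubic and decreases thereafter, and $q_n=f_n(\alpha_n)$.

Take any prior with $w>0$ and set $\alpha'=c_0/w-1$. By (2.1), $v\le\alpha'w$ and $\alpha'\ge c_0/r_0^2-1$. Hence $\Phi(v,w)\le c_0f_n(\alpha')$, and Lemma 2.2 applies to the set of all priors. In the other direction, (2.2) and Lemma 2.4 give $R_n\ge c_0f_n(\alpha)$ in model $\nu$, and here $\alpha$ can be brought arbitrarily close to $\alpha_n$. This establishes the following.

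**Theorem 2.2.** For any observables and any compact set of states on a finite-dimensional system,
$$R_n\le c_0\,f_n\big(\max\{\alpha_n,\ c_0/r_0^2-1\}\big)\le q_nc_0 .$$
For every $n$ the constant $q_n$ is best possible. The first inequality is an equality in model $\nu$ whenever $\nu$ is a multiple of a fundamental weight and $2n^2\le\alpha^2(3n+\alpha)$.

The first factor on the right of (2.3) has maximum $(1+\sqrt n)^{-2}$, at $\alpha=\sqrt n$. It follows that $q_n(1+\sqrt n)^2$ lies strictly between 1 and 2 and tends to 2. For $n=1$ it equals $8/(3\sqrt3)$.

Theorem 2.2 determines $R_n$ in a given model only for a bounded range of $n$, and its rule is not explicit. We now remove both limitations when $\nu$ is *minuscule*, meaning that $\langle\nu,a\rangle\in\{0,\pm1\}$ for all roots $a$. Such a weight is fundamental, and (F1) gives $\alpha=h$. We need one more standard fact.

(F4) For minuscule $\nu$, the weights of $V_\nu$ form one Weyl orbit $\mathscr O$, and there is an orthonormal basis of weight vectors $e_\beta$, $\beta\in\mathscr O$. The vector $E_ae_\beta$ is a unit multiple of $e_{\beta+a}$ if $\langle\beta,a\rangle=-1$, and is zero otherwise. The product $V_\lambda\otimes V_\nu$ is the sum of one copy of $V_{\lambda+\gamma}$ for each $\gamma\in\mathscr O$ with $\lambda+\gamma$ dominant.

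Let $P_\lambda$ be the projection of $\mathscr H^{\otimes n}$ on its highest weight vectors of weight $\lambda$. By Schur's lemma,
$$d_\lambda\,\pi(g)P_\lambda\pi(g)^*\,dg$$
is a measurement with outcome $(\lambda,g)$. It is due to KEYL (2006) for the unitary group; for general groups see BOTERO et al. (2021). The vector $g\lambda/n$ is our substitute for $\bar X$, and the rule $M^*$ reports
$$\hat\mu=\frac n{n+h}\cdot\frac{g\lambda}n. \tag{2.4}$$
This lies in the convex hull of the vectors $g\nu$, since $\lambda$ is a sum of $n$ elements of $\mathscr O$ and $0$ belongs to that hull.

Unlike Dykstra's estimator, (2.4) has a mean which is not in general an affine function of $\theta$. The next three lemmas control its bias. For $\gamma\in\mathscr O$ let
$$I(\gamma)=\{a>0:\langle\gamma,a\rangle=1\},$$
and write $b\succ a$ if $b-a$ is a positive root. For $\xi\in\mathfrak t$, define an operator on functions $p$ on $\mathscr O$ by
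$$(L_\xi p)(\beta)=\langle\beta,\xi\rangle p(\beta)+\sum_{a>0,\ \langle\beta,a\rangle=-1}p(\beta+a).$$
The intertwining relation in the next proof is of the kind familiar from graded Hecke algebras (LUSZTIG, 1989).

**Lemma 2.5.** Suppose that $\langle\xi,a\rangle>0$ for all $a\in I(\gamma)$. Then there is a probability distribution $p$ on $\{\beta\in\mathscr O:\beta\le\gamma\}$ with $L_\xi p=\langle\gamma,\xi\rangle p$. Its mean is $\gamma-\sum_{a\in I(\gamma)}x_aa$, where
$$(\langle\xi,a\rangle+1)\,x_a+\sum_{b\in I(\gamma),\ b\succ a}x_b=1,\qquad a\in I(\gamma). \tag{2.5}$$

**Proof.** We use induction on the size of $I(\gamma)$. If it is empty, take the point mass at $\gamma$. Otherwise $I(\gamma)$ contains a simple root $a_0$. Let $s$ be the reflection in $a_0$, acting on functions by $(sp)(\beta)=p(s\beta)$, and put $\kappa=\langle\xi,a_0\rangle>0$.

Write $L_\xi=X_\xi+\sum_{a>0}T_a$. Here $X_\xi$ is multiplication by $\langle\beta,\xi\rangle$, and $T_a$ moves the mass at $\beta$ to $\beta-a$ if $\langle\beta,a\rangle=1$ and deletes it otherwise. We have $X_\xi s=sX_{s\xi}$ and $sT_as=T_{sa}$, and $s$ permutes the positive roots other than $a_0$. Hence
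$$L_\xi s-sL_{s\xi}=s(T_{-a_0}-T_{a_0})=-X_{a_0},\qquad L_\xi-L_{s\xi}=\kappa X_{a_0}.$$
It follows that $L_\xi(\kappa s+1)=(\kappa s+1)L_{s\xi}$.

Now $s\gamma=\gamma-a_0$ and $I(s\gamma)=s(I(\gamma)\setminus\{a_0\})$. The induction hypothesis for the pair $(s\gamma,s\xi)$ supplies $p'$ and $x'$. Put
$$p=\frac{\kappa\,sp'+p'}{\kappa+1}.$$
This is a probability distribution with the required eigenvalue. It has the required support, because $\beta\le\gamma-a_0$ implies $s\beta\le\beta+a_0\le\gamma$.

The mean of $sp'$ is $z=\gamma-\sum_{b\ne a_0}x_bb$, where $x_b=x'_{sb}$ and $b$ runs over $I(\gamma)$. The mean of $p$ is therefore $z-x_{a_0}a_0$, where
$$(\kappa+1)x_{a_0}=\langle z,a_0\rangle=1-\sum_{b\ne a_0}x_b\langle b,a_0\rangle .$$
Here $\langle b,a_0\rangle\neq-1$, since otherwise the root $b+a_0$ would have inner product 2 with $\gamma$. Also $\langle b,a_0\rangle=1$ exactly when $b\succ a_0$, because $a_0$ is simple. This gives (2.5) for $a=a_0$.

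For the remaining equations, note that $a_0\succ a$ never holds. If $a,b\in I(\gamma)\setminus\{a_0\}$, then $b-a$ is orthogonal to $\gamma$ and so differs from $\pm a_0$. Thus $b\succ a$ if and only if $sb\succ sa$, and these equations are inherited from $x'$. □

**Lemma 2.6.** Let $\lambda$ be dominant with $\langle\lambda,a\rangle\le n$ for all $a>0$, and let $\xi=\lambda+\rho$. Then the mean $\bar\beta$ of the distribution in Lemma 2.5 satisfies
$$\langle\bar\beta,\rho\rangle\le\frac n{n+h}\,\langle\gamma,\rho\rangle .$$

**Proof.** Fix $a\in I(\gamma)$. We first count its neighbours.

In the sum $2\operatorname{ht}a=\sum_{b>0}\langle a,b\rangle$, the term $b=a$ contributes 2. Each term with $\langle a,b\rangle=-1$ cancels the term belonging to $a+b$. What remains are the positive roots $b$ with $a\succ b$, so there are $2\operatorname{ht}a-2$ of them. They form pairs $\{b,a-b\}$, and exactly one member of each pair lies in $I(\gamma)$. Hence
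$$\#\{b\in I(\gamma):a\succ b\}=\operatorname{ht}a-1. \tag{2.6}$$

By (F1), the sum of all roots $b$ of either sign with $\langle\gamma,b\rangle=1$ is $h\gamma$. Take the inner product with $a$. The root $b=a$ contributes 2, and each of the others contributes 0 or 1. So exactly $h-2$ of them differ from $a$ by a root, and (2.6) gives
$$\#\{b\in I(\gamma):b\succ a\}\le h-1-\operatorname{ht}a. \tag{2.7}$$

Write (2.5) as $Bx=\mathbf 1$. Since $\langle\xi,a\rangle\le n+\operatorname{ht}a$, (2.7) shows that every row sum of $B$ is at most $n+h$. Let $y$ solve the transposed triangular system
$$(\langle\xi,a\rangle+1)\,y_a=\operatorname{ht}a-\sum_{b\in I(\gamma),\ a\succ b}y_b .$$
We claim that $0<y_a<1$. If this holds for roots of smaller height, then by (2.6) the right side lies between 1 and $\operatorname{ht}a$. Since $\langle\xi,a\rangle\ge\operatorname{ht}a$, the claim follows by induction. Consequently
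$$\langle\gamma-\bar\beta,\rho\rangle=y^{\mathsf T}Bx=y^{\mathsf T}\mathbf 1\ \ge\ \frac{y^{\mathsf T}B\mathbf 1}{n+h}=\frac1{n+h}\sum_{a\in I(\gamma)}\operatorname{ht}a .$$
The last sum is at least $\sum_{a>0}\langle\gamma,a\rangle\langle a,\rho\rangle=h\langle\gamma,\rho\rangle$. □

Now fix a state $\theta$ and put $\mu=\mu(\theta)$. Expectations refer to the outcome $(\lambda,g)$ obtained from $\theta^{\otimes n}$. Let $\ell_n=\mathbb E\langle\lambda,2\rho\rangle$.

**Lemma 2.7.** For every state, $(n+h)\,\mathbb E\langle\mu,g(2\rho)\rangle\le\ell_n$.

**Proof.** Introduce one further copy of the system. Then
$$\mathbb E\langle\mu,g(2\rho)\rangle=\operatorname{tr}\theta^{\otimes(n+1)}K,\qquad K=\sum_\lambda d_\lambda\mathscr T\big(P_\lambda\otimes A(2\rho)\big).$$
Split $\mathscr H^{\otimes n}$ into orthogonal irreducible summands. Take one of them, $V_\lambda$, with unit highest weight vector $u$. By (F4) and Schur's lemma, $K$ acts as a scalar on each summand $V_{\lambda+\gamma}$ of $V_\lambda\otimes\mathscr H$. Let $\Pi$ be the projection on that summand, and put
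$$u_\beta=\Pi(u\otimes e_\beta),\qquad p(\beta)=\frac{d_\lambda}{d_{\lambda+\gamma}}\|u_\beta\|^2 .$$
Taking traces against $\Pi$ shows that the scalar is $\sum_\beta p(\beta)\langle\beta,2\rho\rangle$. The same calculation with $I$ in place of $A(2\rho)$ gives $\sum_\beta p(\beta)=1$.

The vector $u_\beta$ has weight $\lambda+\beta$, so it vanishes unless $\beta\le\gamma$. Also $E_au_\beta=\Pi(u\otimes E_ae_\beta)$. Apply (F3) to $u_\beta$, and use (F4) and $\|\beta\|=\|\gamma\|$. This yields
$$\langle\gamma-\beta,\lambda+\rho\rangle\,p(\beta)=\sum_{a>0,\ \langle\beta,a\rangle=-1}p(\beta+a).$$
The coefficient on the left is positive for $\beta<\gamma$, so these equations determine $p$ recursively from $p(\gamma)$. Thus $p$ is the distribution of Lemma 2.5 with $\xi=\lambda+\rho$. Since $\lambda$ is a sum of $n$ elements of $\mathscr O$, Lemma 2.6 applies, and the scalar is at most $\frac n{n+h}\langle\gamma,2\rho\rangle$.

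Let $\Lambda_n$ be the operator on $\mathscr H^{\otimes n}$ which equals $\langle\lambda,2\rho\rangle$ on every copy of $V_\lambda$. We have shown that
$$(n+h)K\le n(\Lambda_{n+1}-\Lambda_n\otimes I).$$
As $\ell_n=\operatorname{tr}\theta^{\otimes n}\Lambda_n$, it remains to prove that $n(\ell_{n+1}-\ell_n)\le\ell_n$.

On $\mathscr H^{\otimes n}$ we have $J(2\rho)\le\Lambda_n$. On $\mathscr H^{\otimes(n+1)}$, let $S$ be the sum of the $n+1$ copies of $\Lambda_n$ obtained by omitting one factor at a time. Summing gives $nJ(2\rho)\le S$. On highest weight vectors $J(2\rho)$ agrees with $\Lambda_{n+1}$, so $S-n\Lambda_{n+1}$ has nonnegative expectation on all such vectors. This operator commutes with $G$, and is therefore positive semidefinite. Its expectation in $\theta^{\otimes(n+1)}$ is $(n+1)\ell_n-n\ell_{n+1}$. □

We can now bound the risk of $M^*$. Lemma 2.3 and (F3) give, respectively,
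$$\mathbb E\,g(\lambda+2\rho)=n\mu,\qquad \mathbb E\,C(\lambda)=n(1+h)\|\nu\|^2+n(n-1)\|\mu\|^2. \tag{2.8}$$
Define
$$\Delta=\|\nu\|^2-\|\mu\|^2\ge0,\qquad \delta=\mathbb E\langle n\nu-\lambda,2\rho\rangle=nh\|\nu\|^2-\ell_n .$$
Using (2.8), the relation $\|\lambda\|^2=C(\lambda)-\langle\lambda,2\rho\rangle$, and then Lemma 2.7,
$$\begin{aligned}
(n+h)^2R(\theta,M^*)&=\mathbb E\|\lambda\|^2-2(n+h)\,\mathbb E\langle\mu,g\lambda\rangle+(n+h)^2\|\mu\|^2\\
&=(h^2-n)\|\mu\|^2+n(1+h)\|\nu\|^2-\ell_n+2(n+h)\,\mathbb E\langle\mu,g(2\rho)\rangle\\
&\le(h^2-n)\|\mu\|^2+n(1+h)\|\nu\|^2+\ell_n\\
&=(h^2+2nh)\|\nu\|^2+(n-h^2)\Delta-\delta .
\end{aligned}$$

To compare $\delta$ with $\Delta$, put $\eta=n\nu-\lambda$. This is a nonnegative combination of simple roots, and $\nu$ is fundamental, so $\langle\eta,\nu\rangle\le\langle\eta,\rho\rangle$. Hence
$$C(n\nu)-C(\lambda)=\langle\eta,2n\nu+2\rho\rangle-\|\eta\|^2\le(n+1)\langle\eta,2\rho\rangle .$$
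By (2.8), the left side has expectation $n(n-1)\Delta$. Since $n(n-1)\ge(n+1)(n-2)$, we get $\delta\ge(n-2)\Delta$. Therefore
$$R(\theta,M^*)\le\|\nu\|^2\Big[1-\frac{n^2}{(n+h)^2}\Big]-\frac{(h^2-2)\,\Delta}{(n+h)^2}. \tag{2.9}$$
By Lemma 2.4, the first term on the right is a lower bound for the Bayes risk of every rule under the coherent prior. The second term is strictly negative unless $\theta$ is coherent. We have arrived at the main result.

**Theorem 2.3.** Let $G$ be of type A, D or E, and let $\nu$ be minuscule. In model $\nu$, for every $n\ge1$, the rule (2.4) is minimax among all rules, and
$$R_n=\|\nu\|^2\left[1-\Big(\frac n{n+h}\Big)^2\right].$$
The coherent prior is least favourable, and every least favourable prior is concentrated on the coherent states.

## 3. EXAMPLES

(1) Consider $N$ fermions in $d$ modes, where $1\le N\le d-1$. Here $\mathscr H=\bigwedge^N\mathbb C^d$. The one-particle density matrix has entries $\Gamma_{ij}=\operatorname{tr}\theta a_j^*a_i$, where the $a_i$ are the annihilation operators. Let the loss be $\operatorname{tr}(\hat\Gamma-\Gamma)^2$.

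This is a minuscule model for $SU(d)$, with $\mu=\Gamma-(N/d)I$, $h=d$ and $\|\nu\|^2=N(d-N)/d$. Regard $\lambda$ as a partition of $nN$ and $g$ as a unitary matrix. By Theorem 2.3,
$$\hat\Gamma=\frac{g\operatorname{diag}(\lambda)\,g^*+NI}{n+d}$$
is minimax over all states, and
$$R_n=\frac{N(d-N)(2n+d)}{(n+d)^2}.$$
The least favourable states are the Slater determinants. For $N=1$ the matrix $\Gamma$ is the state itself. In general the state has $\binom dN^2-1$ parameters, of which $\Gamma$ retains only $d^2-1$, and the nuisance parameters cost nothing.

(2) Let $\gamma_1,\dots,\gamma_{2d}$ be the Majorana operators of $d\ge3$ fermionic modes, and suppose that only the parity of the particle number is known. The covariance matrix has entries $\Gamma_{ij}=\operatorname{tr}\theta\,\mathrm i\gamma_i\gamma_j$ for $i<j$. Let the loss be $\sum_{i<j}(\hat\Gamma_{ij}-\Gamma_{ij})^2$.

The operators $\frac{\mathrm i}2\gamma_i\gamma_j$ represent an orthonormal basis of $\mathfrak g$ in a half-spin representation of $\operatorname{Spin}(2d)$. This representation is minuscule, with $h=2d-2$ and $\|\nu\|^2=d/4$. Since our loss is four times that of Section 2,
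$$R_n=\frac{4d(d-1)(n+d-1)}{(n+2d-2)^2}.$$
The least favourable states are the pure Gaussian states of the given parity. Up to duality, the remaining models covered by Theorem 2.3 are the vector representation of $\operatorname{Spin}(2d)$ and the representations of $E_6$ and $E_7$ of dimensions 27 and 56.

(3) DYKSTRA (1990) observed that an order restriction on the means need not lower the minimax risk, because his least favourable prior already satisfies it. The same happens here. The proof of Theorem 2.3 applies to any family of states containing the coherent ones. Thus in examples (1) and (2), knowing that the state is pure, or has small rank, or is free of interactions (a Slater determinant or a Gaussian state) leaves the minimax risk unchanged at every sample size.

(4) Consider $N$ bosons in $d\ge2$ modes, with the same estimand and loss as in (1). Now $\mathscr H=\operatorname{Sym}^N\mathbb C^d$ and $\alpha=d/N$. Theorem 2.2 gives
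$$R_n=\frac{N^2(d-1)}d\left[1-\Big(\frac{nN}{nN+d}\Big)^2\right]\qquad\text{if }2n^2\le\alpha^2(3n+\alpha).$$
Some restriction on $n$ is needed here. Mixtures of the $d$ orthogonal states in which all particles occupy one mode form a classical multinomial problem, so (1.1) gives $R_n\ge\|\nu\|^2/(1+\sqrt n)^2$. The displayed expression is asymptotic to $2\alpha\|\nu\|^2/n$, which is eventually smaller if $N>2d$. Theorem 2.3 therefore does not extend to all irreducible representations, and we do not determine the exact risk in this example for large $n$.
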